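# Decomposition methods based on separators of any size for degree-dependent spanning tree problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Minimum Leaves, Minimum Branch Vertices and Minimum Degree Sum spanning tree problems are known to decompose at articulation vertices, with at most one, one and two subproblems per block. This result is extended here to separators of any size. Given a tree decomposition in which adjacent pieces share at most $k$ vertices, the three problems are solved exactly with at most $4^{k-1}$, $6^{k-1}$ and $(6^k-2^k)/2$ subproblems per piece. The pieces can be arbitrarily large. Each subproblem is an integer program on a single piece, and the remaining work is linear for fixed $k$. In particular, 4, 6 and 16 subproblems per 3-connected component suffice. For every $k\ge2$, the bounds are optimal in the worst case within factors 2, 3 and 9, among the methods that treat one side of a separator without looking at the other and obtain one partial solution from each subproblem.

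**Keywords** Integer Programming · Spanning tree · Separator · Tree decomposition · Representative family

## 1 Introduction

The quality of a spanning tree (ST) is often measured by the degrees of its vertices. A vertex of degree one is a *leaf*, and a vertex of degree at least three is a *branch*. Three NP-hard problems of this kind are considered here. The Minimum Leaves problem (ML) minimizes the number of leaves, the Minimum Branch Vertices problem (MBV) minimizes the number of branches, and the Minimum Degree Sum problem (MDS) minimizes the sum of the degrees of the branches.

Gargano et al. [10] introduced the MBV, motivated by optical networks, and Cerulli et al. [5] introduced the MDS. Cerrone et al. [4] studied the relations among the three objectives. Branch-and-cut algorithms for the MBV were given by Marín [15] and Silvestri et al. [19].

As for decomposition, Melo et al. [17] split the MBV at bridges and at vertices whose removal leaves three or more components. Moreno et al. [18] also used cuts of two edges when preprocessing a generalization of the MBV. The starting point of this article is the work of Landete, Marín and Sainz-Pardo [14], who decomposed the three problems at all articulation vertices. Their Propositions 1, 3 and 4 yield an optimal tree from one subproblem per block for the ML and the MBV, and from at most two for the MDS. A 2-connected graph is left undivided by their method.

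Larger separators have been used when all the pieces are small, that is, on graphs of bounded treewidth $w$. Baste and Watel [1] solved the MBV in this setting. Cygan et al. [6] gave a randomized $O^*(4^w)$ algorithm for STs with a prescribed number of leaves. For prescribed degrees at most $r$, Bojikian et al. [3] obtained randomized algorithms with base $2r$ for pathwidth and $2r+2$ for treewidth, together with conditional lower bounds. Bodlaender et al. [2] and Fomin et al. [8] showed that a table of partial solutions of a connectivity problem on a separator of size $k$ can be pruned to $2^{O(k)}$ representative entries.

This pruning acts on a table that has already been computed. When a piece is large, computing the table is the difficulty: it has $k^{\Theta(k)}$ entries, and each one is an NP-hard problem on the piece.

The aim of this article is to obtain the representative entries without computing the table. Theorem 1 shows that $N(k)$ adaptively chosen subproblems per piece suffice when adjacent pieces share at most $k$ vertices, with $N(k)$ as in Table 1. The case $k=1$ gives the counts of [14]. Theorem 2 gives lower bounds, with no complexity assumption, on the number of partial solutions that must be produced for one side of a separator if the other side is unknown.

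**Table 1** Subproblems per piece

| Problem | $N(k)$ | $k=1$ | $k=2$ | $k=3$ | Lower bound ($k\ge2$) |
|---|---|---|---|---|---|
| ML | $4^{k-1}$ | 1 | 4 | 16 | $4^{k-1}/2$ |
| MBV | $6^{k-1}$ | 1 | 6 | 36 | $6^{k-1}/3$ |
| MDS | $(6^k-2^k)/2$ | 2 | 16 | 104 | $6^{k-1}/3$ |

Section 2 fixes the notation. The algorithms and the main theorem are in Sect. 3, and the subproblems are written as integer programs in Sect. 4. The lower bounds are proved in Sect. 5, and Sect. 6 contains the conclusions.

## 2 Basic concepts

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ vertices, taken in a fixed linear order. The degree of $v$ in a graph $H$ is $\delta(v,H)$. A *pendant at* $v$ is a new vertex adjacent only to $v$. The bracket $[\,\cdot\,]$ is 1 if the enclosed condition holds and 0 otherwise. A minimum over the empty set is $+\infty$.

Let $T$ be an ST with $n_1$ leaves and $n_3$ branches. Since $\sum_v(\delta(v,T)-2)=-2$, the degrees of its branches add up to $n_1+2n_3-2$. Thus each of the three problems minimizes the *cost* $\sum_v f(\delta(v,T))$, where

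$$f(j)=[j\le1]\ \ \text{(ML)},\qquad f(j)=[j\ge3]\ \ \text{(MBV)},\qquad f(j)=[j\le1]+2[j\ge3]\ \ \text{(MDS)}.$$

Put $r=2$ for the ML and $r=3$ for the other two problems. Then $f(j)=f(r)$ for all $j\ge r$.

A *tree decomposition* of $G$ is a rooted tree whose nodes $i$ carry sets $V_i\subseteq V$, called *bags*. Every edge has both ends in some bag, and the bags containing any given vertex form a nonempty subtree. It is assumed throughout that no bag is contained in an adjacent bag, since two such bags can be merged. The root is node 1. For $i\ne1$, the *separator* $S_i$ is the intersection of $V_i$ with the bag of its parent. It is nonempty because $G$ is connected. The *adhesion* is the largest size of a separator.

Each edge is assigned to one bag containing its ends. The *piece* $B_i=(V_i,E_i)$ consists of a bag and its assigned edges, and $G_i$ is the union of $B_i$ and the pieces of its descendants. The vertices shared by $G_i$ and the remaining pieces are exactly those of $S_i$. The blocks of $G$ are the pieces of a decomposition of adhesion at most one.

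A *side* is a pair $(H,S)$, where $H$ is a graph and $\emptyset\ne S\subsetneq V(H)$. A *partial solution* of the side is a spanning forest $F$ of $H$ in which every component meets $S$. Its *inner cost* is

$$c(F)=\sum_{v\in V(H)\setminus S}f(\delta(v,F)).$$

A *trace* on $S$ is a pair $(\pi,d)$, where $\pi$ is a partition of $S$ and $d:S\to\{0,\dots,r\}$. The function $d$ must not be identically zero, and it must be positive on every class with two or more elements. The set of traces is $\Sigma(S)$. Writing $s=|S|$, we have $|\Sigma(S)|\le(4s)^s$.

The trace $\sigma(F)$ of a partial solution consists of the partition induced by its components and the values $d(v)=\min\{r,\delta(v,F)\}$. Here $d\not\equiv0$ because $H$ has a vertex outside $S$. Conversely, every trace $\tau$ is the trace of a forest $M(\tau)$: join each class with two or more elements to a new vertex, and add pendants until the prescribed degrees are reached.

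Let $\mathrm{St}(\pi)$ be the forest on $S$ that joins the first vertex of each class to the other vertices of that class. Two traces $\sigma=(\pi,d)$ and $\tau=(\pi',d')$ are *compatible* if the edges of $\mathrm{St}(\pi)$ and $\mathrm{St}(\pi')$, counted with multiplicity, form a tree on $S$. Define

$$m(\sigma,\tau)=\sum_{v\in S}f(d(v)+d'(v))$$

for compatible traces, and $m(\sigma,\tau)=+\infty$ otherwise.

**Remark 1** Let $(H,S)$ and $(K,S)$ be edge-disjoint sides with $V(H)\cap V(K)=S$. Every ST of $H\cup K$ is the union of a partial solution $F$ of $H$ and a partial solution $F'$ of $K$. Such a union is a tree iff $\sigma(F)$ and $\sigma(F')$ are compatible. Indeed, replacing each component of $F$ and $F'$ by the corresponding star affects neither connectedness nor the difference between the numbers of edges and vertices. The cost of the tree is $c(F)+c(F')+m(\sigma(F),\sigma(F'))$.

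A family $R$ of partial solutions is *complete* if, for every $\tau\in\Sigma(S)$, the minimum of $c(F)+m(\sigma(F),\tau)$ over $R$ equals the minimum over all partial solutions. By Remark 1, the part in $H$ of any ST of $H\cup K$ can then be replaced by a member of $R$ without increasing the cost.

**Example 1** Let $H$ be the path $vwv'$ and $S=\{v,v'\}$. If the other side does not link $v$ and $v'$, both edges of $H$ are needed. If it links them and gives them degrees 1 and 2, the only best choice in all three problems is to hang $w$ from the vertex of degree 1. So a complete family needs three members, more than are ever needed at an articulation vertex.

## 3 The graph as the union of its pieces

The pieces are treated from the leaves of the decomposition to the root, and a short complete list is computed for each side $(G_i,S_i)$. The number of subproblems is controlled by the rank of a matrix indexed by traces. This rank is bounded in Sects. 3.1 and 3.2, and the algorithms, which are common to the three problems, come afterwards.

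In what follows, $\rho$ is the last vertex of $S$, $S'=S\setminus\{\rho\}$, $\sigma=(\pi,d)$ and $\tau=(\pi',d')$. The function $N$ is that of Table 1.

### 3.1 Minimum Leaves and Minimum Branch Vertices problems

For these two problems, the cost of $\rho$ can be replaced by a term that does not depend on the other side. This extends the tie-breaking rule used for the MBV in [14]. Let $h(j)=-j/4$ for the ML and $h(j)=j/4$ for the MBV. Define

$$\mu(\sigma,\tau)=h(d(\rho))+\sum_{v\in S'}f(d(v)+d'(v))$$

for compatible traces, and $\mu(\sigma,\tau)=+\infty$ otherwise.

**Lemma 1** *Let $F_1,F_2$ be partial solutions whose traces are compatible with $\tau$. If $c(F_1)+\mu(\sigma(F_1),\tau)\le c(F_2)+\mu(\sigma(F_2),\tau)$, then the same inequality holds with $m$ in place of $\mu$.*

*Proof* Write the hypothesis as $b_1+h(j_1)\le b_2+h(j_2)$, where $b_1,b_2$ are integers and $j_1,j_2\in\{0,\dots,r\}$ are the truncated degrees of $\rho$. We must show that
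$$b_1+f(j_1+d'(\rho))\le b_2+f(j_2+d'(\rho)).$$
Since $|h(j_1)-h(j_2)|<1$, we have $b_1\le b_2$. If $b_1<b_2$, the claim holds because $f$ takes only the values 0 and 1. If $b_1=b_2$, then $h(j_1)\le h(j_2)$. For the ML this means $j_1\ge j_2$, and $f$ is nonincreasing. For the MBV it means $j_1\le j_2$, and $f$ is nondecreasing. □

The next proof expresses connectivity through determinants, as in [2, 8]. It also uses that a vertex of degree zero carries no connectivity information, an observation related to the lazy coloring of [3]. We put $t^{+\infty}=0$ for $0<t<1$.

**Lemma 2** *For the ML and the MBV, and every $t\in(0,1)$, there is a real matrix $A$ indexed by $\Sigma(S)\times\Sigma(S)$ with $|A(\sigma,\tau)|=t^{\mu(\sigma,\tau)}$ and rank at most $N(s)$.*

*Proof* Orient $\mathrm{St}(\pi)$ arbitrarily, and let $D_\pi$ be its vertex-arc incidence matrix without the row of $\rho$. Let $\varepsilon(\pi,\pi')$ be the determinant of $(D_\pi\mid D_{\pi'})$ if this matrix is square, and 0 otherwise. An empty determinant equals 1. By the standard property of incidence matrices, $\varepsilon=\pm1$ for compatible traces and $\varepsilon=0$ for all other pairs.

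Laplace expansion along the columns of $D_\pi$ gives
$$\varepsilon(\pi,\pi')=\sum_{I\subseteq S'}\alpha_I(\pi)\beta_I(\pi').$$
Here $\alpha_I(\pi)$ is the determinant formed by the rows $I$ of $D_\pi$. Up to a sign depending only on $I$, $\beta_I(\pi')$ is the determinant formed by the rows $S'\setminus I$ of $D_{\pi'}$. Each is taken as 0 if its matrix is not square.

If $v\in S'$ and $d(v)=0$, then $\{v\}$ is a class of $\pi$, so row $v$ of $D_\pi$ is zero. Hence $\alpha_I(\pi)\ne0$ implies $d\ge1$ on $I$. Likewise, $\beta_I(\pi')\ne0$ implies $d'\ge1$ on $S'\setminus I$.

Let $P(j,j')=t^{f(j+j')}$ for $0\le j,j'\le r$. Obtain $P_1$ from $P$ by setting row 0 to zero, and $P_2$ by setting column 0 to zero. Both have rank at most $r$. For any matrix $W$ of the same size as $P$, define
$$A_W(\sigma,\tau)=\varepsilon(\pi,\pi')\,W(d(\rho),d'(\rho))\prod_{v\in S'}P(d(v),d'(v)).$$
By the preceding paragraph,
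$$A_W(\sigma,\tau)=\sum_{I\subseteq S'}\alpha_I(\pi)\beta_I(\pi')\,W(d(\rho),d'(\rho))\prod_{v\in I}P_1(d(v),d'(v))\prod_{v\in S'\setminus I}P_2(d(v),d'(v)).$$
There are $2^{s-1}$ summands, and the rank of an entrywise product is at most the product of the ranks. Therefore
$$\operatorname{rank}A_W\le(2r)^{s-1}\operatorname{rank}W.\tag{1}$$
Take $W(j,j')=t^{h(j)}$, which has rank one, and $A=A_W$. □

### 3.2 Minimum Degree Sum problem

Here $f$ is not monotone and no tie-breaking is used. We put $\mu=m$, so that Lemma 1 holds trivially.

**Lemma 3** *The statement of Lemma 2 also holds for the MDS.*

*Proof* The derivation of (1) applies unchanged. Let $W$ be $P$ with row 0 and column 0 set to zero. Its rows 2 and 3 coincide, so $\operatorname{rank}A_W\le2\cdot6^{s-1}$. The matrix $A_W$ has the required absolute values when $d(\rho),d'(\rho)\ge1$, and is zero elsewhere. If $s=1$, every trace is positive at $\rho$, and the result follows.

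Let $s\ge2$. By induction there is a matrix $A'$ for $S'$ of rank at most $N(s-1)$. Suppose that $d(\rho)=0$, so that $\rho$ is isolated in $\mathrm{St}(\pi)$. Compatibility then requires that $\{\rho\}$ is not a class of $\pi'$.

Under these two conditions, the restrictions $\sigma-\rho$ and $\tau-\rho$ to $S'$ are traces, since neither $d$ nor $d'$ is identically zero on $S'$. Being the last vertex, $\rho$ is a leaf of $\mathrm{St}(\pi')$. Deleting it shows that $\sigma,\tau$ are compatible iff their restrictions are, and
$$m(\sigma,\tau)=f(d'(\rho))+m(\sigma-\rho,\tau-\rho).$$

Define $A_1(\sigma,\tau)=t^{f(d'(\rho))}A'(\sigma-\rho,\tau-\rho)$ when $d(\rho)=0$ and $\{\rho\}\notin\pi'$, and $A_1(\sigma,\tau)=0$ otherwise. The first condition concerns only the row and the second only the column, so $\operatorname{rank}A_1\le N(s-1)$.

As $m$ is symmetric, the transpose of $A_1$ covers the case $d'(\rho)=0$. The supports of $A_W$, $A_1$ and $A_1^{\mathsf T}$ partition the compatible pairs. Their sum has the required absolute values and rank at most $2\cdot6^{s-1}+2N(s-1)=N(s)$. □

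### 3.3 The list of a piece

The following lemma turns the rank bounds into bounds on the number of iterations. It combines the triangular-matrix argument for skew set pairs [9] with the limiting argument that bounds tropical rank by the rank of a lift [7].

**Lemma 4** *Let $(\sigma_p,\tau_p)$, $p=1,\dots,\ell$, be compatible pairs of traces on $S$, and let $b_1,\dots,b_\ell$ be real numbers. Then $\ell\le N(s)$ under either of the following conditions.*

(i) *$b_p+\mu(\sigma_p,\tau_p)\le b_q+\mu(\sigma_q,\tau_p)$ for all $p,q$, strictly when $q<p$.*

(ii) *$b_p+\mu(\sigma_p,\tau_p)\le b_q+\mu(\sigma_p,\tau_q)$ for all $p,q$, strictly when $q<p$.*

*Proof* Assume (i), and choose $\eta>0$ such that all the inequalities with $q<p$ have slack at least $\eta$. Choose $t\in(0,1)$ with $\ell!\,t^\eta<1$, take $A$ from Lemma 2 or 3, and put
$$C(p,q)=t^{\,b_q-b_p-\mu(\sigma_p,\tau_p)}A(\sigma_q,\tau_p).$$
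This matrix is obtained from $A^{\mathsf T}$ by selecting and scaling rows and columns, so its rank is at most $N(s)$.

All entries of $C$ have absolute value at most 1. The diagonal entries are $\pm1$, and those with $q<p$ have absolute value at most $t^\eta$. Every permutation other than the identity uses an entry with $q<p$. Hence $|\det C|\ge1-\ell!\,t^\eta>0$, and $\ell\le N(s)$. Under (ii), use $A(\sigma_p,\tau_q)$ in the definition of $C$. □

Consider a node $i$, and suppose that a list $R_j$ of partial solutions of $(G_j,S_j)$ is available for each child $j$. If $i\ne1$, let $\mathcal F_i$ be the family of partial solutions of $(G_i,S_i)$ formed by a subset of $E_i$ and one member of each $R_j$. Let $\mathcal F_1$ be the family of STs of $G$ formed in this way.

**Lemma 5** *If the lists of the children of $i$ are complete, then $\mathcal F_i$ is complete when $i\ne1$, and contains an optimal ST of $G$ when $i=1$.*

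*Proof* Let $i\ne1$, and let $F$ be a partial solution whose trace is compatible with $\tau$. The tree $F\cup M(\tau)$ has cost $c(F)+m(\sigma(F),\tau)+c(M(\tau))$. For each child $j$ in turn, replace the part of this tree in $G_j$ by a member of $R_j$ without increasing the cost. No edge outside $G_j$ is changed in that step. The final tree is $F'\cup M(\tau)$ with $F'\in\mathcal F_i$, so $c(F')+m(\sigma(F'),\tau)\le c(F)+m(\sigma(F),\tau)$. For $i=1$, make the same replacements in an optimal ST. □

For $i\ne1$, a set $Q\subseteq\Sigma(S_i)$ and a real function $u$ on $\Sigma(S_i)$, the auxiliary problem is

$$\mathrm{SP}(B_i,Q,u):\qquad\min\{c(F)+\mu(\sigma(F),\tau)-u(\tau):\ F\in\mathcal F_i,\ \tau\in Q\}.$$

The auxiliary problem at the root asks for a cheapest member of $\mathcal F_1$. In both, the descendants intervene only through the traces and inner costs of the members of the lists $R_j$ (see Sect. 4).

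The function $u$ will record what the current list $R$ achieves against each trace:
$$u(\tau)=\min\Big\{2n+1,\ \min_{F\in R}\big(c(F)+\mu(\sigma(F),\tau)\big)\Big\}.\tag{2}$$
The constant $2n+1$ exceeds every finite value of $c+\mu$. A negative optimal value of SP thus reveals a partial solution that improves the list. A trace $\sigma$ is *uncovered* by $Q$ if
$$\min_{\tau\in\Sigma(S_i)}\big(\mu(\sigma,\tau)-u(\tau)\big)<\min_{\tau\in Q}\big(\mu(\sigma,\tau)-u(\tau)\big).\tag{3}$$
Below, $s=|S_i|$.

**Algorithm 1**

1. Set $R=\emptyset$.
2. Compute $u$ by (2) and set $Q=\emptyset$.
3. While some $\sigma$ is uncovered by $Q$, add to $Q$ a trace attaining the minimum on the left of (3).
4. Solve $\mathrm{SP}(B_i,Q,u)$. If the optimal value is not negative, return $R$. Otherwise add the forest $F$ of an optimal solution to $R$.
5. If $|R|=N(s)$, return $R$. Otherwise go to Step 2.

**Proposition 1** *Algorithm 1 solves at most $N(s)$ subproblems, each with $|Q|\le N(s)$, and returns at most $N(s)$ partial solutions. If $\mathcal F_i$ is complete, so is the returned list.*

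*Proof* In one execution of Step 3, let $\sigma_p$ be the $p$-th uncovered trace and $\tau_p$ the trace added for it. These pairs are compatible and satisfy Lemma 4(ii) with $b_p=-u(\tau_p)$. Hence $|Q|\le N(s)$. After Step 3 no trace is uncovered, so $\mathrm{SP}(B_i,Q,u)$ and $\mathrm{SP}(B_i,\Sigma(S_i),u)$ have the same optimal value.

Let $(F_p,\tau_p)$ be the optimal solution in the $p$-th iteration with negative value. Then $F_p$ minimizes $c(F)+\mu(\sigma(F),\tau_p)$ over $\mathcal F_i$. With the function $u$ of that iteration, for every $q<p$,
$$c(F_p)+\mu(\sigma(F_p),\tau_p)<u(\tau_p)\le c(F_q)+\mu(\sigma(F_q),\tau_p).$$
So the forests are distinct, and Lemma 4(i) applies with $\sigma_p=\sigma(F_p)$ and $b_p=c(F_p)$. There can be no more than $N(s)$ such iterations. In particular, if the algorithm stops at Step 5, a further subproblem would not have negative value. For either way of stopping, the function $u$ of the returned list satisfies
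$$c(F)+\mu(\sigma(F),\tau)\ge u(\tau)\qquad\forall F\in\mathcal F_i,\ \forall\tau\in\Sigma(S_i).\tag{4}$$

If $\tau$ is compatible with the trace of some member of $\mathcal F_i$, then (4) gives $u(\tau)<2n+1$. By (2) and (4), $R$ contains a minimizer of $c(F)+\mu(\sigma(F),\tau)$ over $\mathcal F_i$. By Lemma 1 this forest also minimizes $c(F)+m(\sigma(F),\tau)$ over $\mathcal F_i$, and completeness follows. □

In Algorithm 1 the solver chooses among several behaviors of the rest of the graph. The next variant fixes one behavior in each subproblem, at the price of a factor two. It grows two sets simultaneously, in the manner of double oracle methods [16].

**Algorithm 2**

1. Set $R=Q=\emptyset$.
2. Compute $u$ by (2). If no trace is uncovered by $Q$, return $R$.
3. Choose an uncovered $\sigma$ and a trace $\tau$ attaining the minimum on the left of (3). Add $\tau$ to $Q$.
4. Solve $\mathrm{SP}(B_i,\{\tau\},u)$. If the optimal value is negative, add the optimal forest to $R$. Go to Step 2.

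**Proposition 2** *Algorithm 2 solves at most $2N(s)$ subproblems and returns at most $N(s)$ partial solutions. If $\mathcal F_i$ is complete, so is the returned list.*

*Proof* Let $u^*$ be given by (2) with $\mathcal F_i$ in place of $R$. Always $u\ge u^*$. Once the subproblem for $\tau$ has been solved and $u$ updated, $u(\tau)=u^*(\tau)$. So $u=u^*$ on $Q$ at Step 2.

As in Proposition 1, at most $N(s)$ iterations have negative value. Let $(\sigma_p,\tau_p)$ be the pairs chosen in the other iterations. With the function $u$ of the $p$-th of these iterations, $u(\tau_p)=u^*(\tau_p)$. Hence, for every $q$,
$$\mu(\sigma_p,\tau_p)-u^*(\tau_p)\le\mu(\sigma_p,\tau_q)-u(\tau_q)\le\mu(\sigma_p,\tau_q)-u^*(\tau_q).$$
The first inequality is strict for $q<p$, because $\tau_q\in Q$ and $\sigma_p$ was uncovered. By Lemma 4(ii) with $b_p=-u^*(\tau_p)$, there are at most $N(s)$ of these iterations too.

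At termination no trace is uncovered. For all $F\in\mathcal F_i$ and all $\tau$,
$$c(F)+\mu(\sigma(F),\tau)-u(\tau)\ge\min_{\tau'\in Q}\big(c(F)+\mu(\sigma(F),\tau')-u^*(\tau')\big)\ge0.$$
This is (4), and completeness follows as before. □

### 3.4 The whole graph

**Theorem 1** *Let a connected graph $G$ be given with a tree decomposition of adhesion at most $k$, where $k\ge1$. Let $N(k)$ be $4^{k-1}$ for the ML, $6^{k-1}$ for the MBV and $(6^k-2^k)/2$ for the MDS. An optimal ST is obtained by solving one auxiliary problem on the root piece and at most $N(|S_i|)\le N(k)$ on every other piece $B_i$.*

*Each auxiliary problem is specified by its piece and by at most $N(k)$ priced traces for each adjacent piece. The remaining work takes time $(2k)^{O(k)}|E|$.*

*Proof* Apply Algorithm 1 to the nodes other than the root, children before parents. By induction, Lemma 5 and Proposition 1, each list $R_i$ is complete and has at most $N(|S_i|)$ members. By Lemma 5, the auxiliary problem at the root returns an optimal ST. Proposition 1 gives the bounds on the number of subproblems and on $Q$.

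There are at most $(4k)^k$ traces on a separator, so Steps 2 and 3 take time $(2k)^{O(k)}$ per node. A member of $R_i$ is stored as its edges in $E_i$, one pointer per child, its trace and its inner cost. Writing a subproblem and storing its solution therefore take time $2^{O(k)}$ times the size of the piece plus its number of neighbors.

The sets $V_1$ and $V_i\setminus S_i$ are nonempty and partition $V$. Thus there are at most $n$ bags, of total size at most $(k+1)n$. The time bound follows, and the final tree is recovered through the pointers. □

By a *3-connected component* of $G$ we mean a triconnected component of one of its blocks that is neither a cycle nor a bundle of parallel edges.

**Corollary 1** *On every connected graph, the ML, the MBV and the MDS are solved with at most 4, 6 and 16 auxiliary problems, respectively, per 3-connected component, and $O(|E|)$ additional time.*

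*Proof* The blocks and their triconnected components can be computed in linear time [12, 13]. Their vertex sets form a tree decomposition of adhesion at most two. Split each cycle into triangles by means of chords, and merge bags contained in adjacent bags. Every bag is now the vertex set of a 3-connected component or has at most three vertices. Apply Theorem 1 with $k=2$.

No solver is needed on a bag with at most three vertices. Enumerate the subsets of $E_i$ and add the children one at a time. For each partition of the bag and each vector of truncated degrees, keep only the cheapest acyclic choice. Finally, if the bag is not the root, try every trace of $Q$. There is a bounded number of states, so the time is linear in the number of children. □

Similarly, Grohe [11] showed that every graph has a tree decomposition of adhesion at most three into quasi-4-connected components and bags of at most four vertices, computable in cubic time. On it, Theorem 1 uses at most 16, 36 and 104 subproblems per piece.

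## 4 Formulations

The auxiliary problems can be written on top of any formulation of spanning trees, such as the single commodity formulation used in [4, 14].

Let $J$ consist of the children of $i$ and, if $i\ne1$, of $i$ itself. Each $j\in J$ has a set $O_j$ of options, and an option $o$ is a trace $(\pi_o,d_o)$ on $S_j$ with a price $b_o$. For a child, the options are the traces $\sigma(F)$ with prices $c(F)$, $F\in R_j$. For $j=i$, they are the traces $\tau\in Q$ with prices $-u(\tau)$.

Let $B_i^+$ be the multigraph obtained from $B_i$ by adding a virtual edge $(j,vw)$ for each $j\in J$ and each pair of distinct $v,w\in S_j$. For $v\in V_i$, put $J_v=\{j\in J:v\in S_j\}$ and $\varphi_v=f$. There is one exception: in the ML and the MBV with $i\ne1$, the last vertex $\rho$ of $S_i$ has $\varphi_\rho=h$, and $i$ is removed from $J_\rho$.

Binary variables $x_e$ select edges, $\xi_{jo}$ select options, and $y_{vl}$ indicate that the truncated degree of $v$ is $l$.

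$$\min\ \sum_{j\in J}\sum_{o\in O_j}b_o\xi_{jo}+\sum_{v\in V_i}\sum_{l=0}^r\varphi_v(l)\,y_{vl}$$

subject to

$$x\text{ is the incidence vector of an ST of }B_i^+,\tag{5}$$

$$\sum_{o\in O_j}\xi_{jo}=1\qquad\forall j\in J,\tag{6}$$

$$x_{(j,vw)}=\sum_{o\in O_j:\ vw\in\mathrm{St}(\pi_o)}\xi_{jo}\qquad\text{for every virtual edge},\tag{7}$$

$$\Delta_v=\sum_{e\in E_i:\ v\in e}x_e+\sum_{j\in J_v}\sum_{o\in O_j}d_o(v)\,\xi_{jo}\qquad\forall v\in V_i,\tag{8}$$

$$\sum_{l=0}^ry_{vl}=1,\qquad0\le\Delta_v-\sum_{l=0}^rl\,y_{vl}\le\delta(v,G)\,y_{vr}\qquad\forall v\in V_i.\tag{9}$$

Constraints (6) and (7) choose one option per separator and insert its stars. By the replacement argument of Remark 1, (5) then says that the chosen edges and forests form a member of $\mathcal F_i$, with trace compatible with the chosen member of $Q$ if $i\ne1$. Constraints (8) and (9) force $y_{vl}=1$ exactly for $l=\min\{r,\Delta_v\}$. The objective is therefore that of the auxiliary problem. With a single commodity formulation for (5), there are $O(|V_i|+|E_i|+|J|N(k))$ variables and constraints.

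## 5 Lower bounds

A family $R$ of partial solutions of $(H,S)$ is *sufficient* if, for every side $(K,S)$ as in Remark 1 with $H\cup K$ connected, some optimal ST of $H\cup K$ has its part in $H$ in $R$. Complete families are sufficient.

Consider an exact method that computes partial solutions of $H$ without looking at $K$, and later uses one of them in the final tree. It must compute a sufficient family. If each subproblem yields one partial solution, the size of that family is a lower bound on the number of subproblems.

**Theorem 2** *For every $k\ge2$ and each of the three problems, there is a side $(H,S)$ with $|S|=k$ and $O(k^3)$ vertices on which every sufficient family has at least $4^{k-1}/2$ members for the ML, and at least $6^{k-1}/3$ members for the MBV and the MDS.*

In both constructions $S=\{z\}\cup U$ with $|U|=k-1$, and all trees are rooted at $z$. One graph $K_{x,y}$ is built for each *pattern* $(x,y)$. It is then shown that the part in $H$ of any optimal ST of $H\cup K_{x,y}$ determines the pattern. A sufficient family must consequently have at least as many members as there are patterns.

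### 5.1 Minimum Leaves problem

*Proof of Theorem 2 for the ML* For each $v\in U$, the graph $H$ has the edge $zv$, a vertex $p_v$ adjacent to $v$, and a pendant at $p_v$. The vertices $p_v$ are called *items*. In addition, $H$ has $\lfloor(k-1)/2\rfloor$ *rings*. A ring consists of a cycle $a_0a_1a_2a_3a_4$ and a vertex $a'$ adjacent to $a_0$ and $z$. Its *ports* $a_2$ and $a_3$ are adjacent to all items.

A pattern is a pair $x,y\in\{0,1\}^U$ in which $y$ has an even number of zeros. There are $4^{k-1}/2$ patterns. The graph $K_{x,y}$ has two pendants at $z$, a path $zw_vv$ with a new vertex $w_v$ whenever $x_v=0$, and a pendant at $v$ whenever $y_v=0$.

Let $T$ be an ST of $H\cup K_{x,y}$. The six vertices of each ring form a *group*. Each $v\in U$ also forms a group, together with $w_v$ if it exists. For a group, let $\lambda$ be its number of leaves and $\iota$ the number of items whose parent lies in it. Every leaf other than the pendants lies in a group, and so does the parent of every item. Minimizing the number of leaves is thus equivalent to minimizing the sum of $2\lambda+\iota$ over the groups.

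*Every ring has $2\lambda+\iota\ge2$.* If $\lambda=0$, all the edges at $a'$, $a_1$ and $a_4$ belong to $T$. The parents of the ports are then $a_1$ and $a_4$, and $a_2a_3$ is not in $T$. Since the ports are not leaves, each has an item as a child.

*The group of $v$ has $2\lambda+\iota\ge y_v$.* Only the case $y_v=1$, $\lambda=0$ needs checking. If $w_v$ exists, it is not a leaf, so its parent is $z$. As $v$ is not a leaf either, $p_v$ must be its child.

All these bounds can be attained together. Join $v$ to $z$ through $w_v$ if $x_v=0$ and directly otherwise. Hang $p_v$ from $v$ if $y_v=1$. Distribute the remaining items in pairs among distinct rings, one item per port. In those rings use all the edges except $a_2a_3$, together with $za'$. Cover each other ring by the path $za'a_0a_1a_2a_3a_4$.

An optimal $T$ therefore attains every bound. The group of $v$ has $\lambda=0$ and $\iota=y_v$, and every ring with $\iota>0$ has $\lambda=0$. Let $F$ be the part of $T$ in $H$.

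If $x_v=0$, then $T$ contains the path $zw_vv$, so $v$ is not linked to $z$ in $F$. If $x_v=1$, the parent of $v$ is $z$ or $p_v$. In the latter case the parent of $p_v$ is a port of a ring with $\lambda=0$. Either way, $v$ is linked to $z$ in $F$. Thus $F$ determines $x$. It also determines $y$, because $\delta(v,F)=x_v+y_v$. □

### 5.2 Minimum Branch Vertices and Minimum Degree Sum problems

*Proof of Theorem 2 for the MBV and the MDS* For each $v\in U$, the graph $H$ has two *items* adjacent to $v$. The items and the vertices of $U$ are the *clients*. For every set of three clients, $H$ has a *server* adjacent to them and to $z$. There is one pendant at each item and at each server.

A pattern is a pair $x\in\{0,1\}^U$, $y\in\{0,1,2\}^U$ such that $\sum_v(x_v+2-y_v)$ is divisible by 3. There are $6^{k-1}/3$ patterns. Put $g(0)=1$, $g(1)=0$ and $g(2)=2$. The graph $K_{x,y}$ has three pendants at $z$, the edge $zv$ whenever $x_v=0$, and $g(y_v)$ pendants at each $v\in U$.

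Let $T$ be an ST of $H\cup K_{x,y}$. Put $x'_v=0$ if the parent of $v$ is $z$, and $x'_v=1$ otherwise, so that $x'_v\ge x_v$. Let $y'_v$ be the number of items that are children of $v$.

Exactly $\sum_v(x'_v+2-y'_v)$ clients have a server or an item as their parent. Such a parent is a branch, since it also has its own parent and a pendant. It has at most three clients as children. Moreover, $z$ is a branch, and $v\in U$ is a branch whenever $y'_v+g(y_v)\ge2$. Hence the number of branches of $T$ is at least
$$1+\frac13\sum_{v\in U}\Big(x'_v+2-y'_v+3\,[\,y'_v+g(y_v)\ge2\,]\Big).\tag{10}$$
Leaving $x'_v$ aside, the summand takes the following values.

| | $y'_v=0$ | $y'_v=1$ | $y'_v=2$ |
|---|---|---|---|
| $y_v=0$ | **2** | 4 | 3 |
| $y_v=1$ | 2 | **1** | 3 |
| $y_v=2$ | 5 | 4 | **3** |

So (10) is minimized only by $x'=x$ and $y'=y$.

This minimum is attained by a tree. Hang from $z$ all the servers and the vertices $v$ with $x_v=0$, and hang $y_v$ items from each $v$. Split the remaining clients into triples, and hang each triple from its server. The branches are $z$, the servers of these triples, and the vertices with $y_v=2$.

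The only leaves of this tree are the pendants, so it minimizes the numbers of leaves and of branches simultaneously. Since the MDS minimizes $n_1+2n_3$, every optimal tree for the MDS is also optimal for the MBV.

Now let $T$ be optimal for the MBV, and let $F$ be its part in $H$. Then $x'=x$, $y'=y$, and the number of branches equals (10). Every server or item with a client as a child must therefore have exactly three such children. An item is adjacent to only one client, so each of these parents is a server, and its own parent is $z$.

If $x_v=1$, it follows that $v$ is linked to $z$ in $F$. If $x_v=0$, then $T$ uses the edge $zv$ of $K_{x,y}$, and $v$ is not linked to $z$ in $F$. Finally, no item is the parent of $v$, so $y_v$ is the number of edges of $F$ between $v$ and its items. Thus $F$ determines the pattern. □

Proposition 1 applies to any side, taken as a piece without children. Together with Theorem 2, it shows that the worst-case size of a smallest sufficient family is $\Theta(4^k)$ for the ML and $\Theta(6^k)$ for the MBV and the MDS. The ratios between the upper and lower bounds are 2, 3 and less than 9.

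## 6 Conclusions

The decomposition of the ML, the MBV and the MDS at articulation vertices has been extended to separators of any size. The number of subproblems per piece does not depend on the size of the piece. It coincides with that of [14] for $k=1$, and it is optimal up to a constant factor, in the sense of Sect. 5, for every $k\ge2$. Graphs with no articulation vertex can thus be solved one 3-connected component at a time, or along larger separators.

The subproblems remain NP-hard, and no computational experiments have been carried out, so the practical gain is still to be measured. The work outside the solver enumerates all the traces, which makes the method best suited to small separators. Two questions remain open: whether that work can be made single-exponential in $k$, and what the exact constants are between Theorems 1 and 2.

## References

1. Baste, J., Watel, D.: An FPT algorithm for node-disjoint subtrees problems parameterized by treewidth. Theor. Comput. Sci. **990** (2024)
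2. Bodlaender, H.L., Cygan, M., Kratsch, S., Nederlof, J.: Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. Inf. Comput. **243**, 86–111 (2015)
3. Bojikian, N., Firbas, A., Ganian, R., Hoang, H.P., Szilágyi, K.: Fine-grained complexity of computing degree-constrained spanning trees. arXiv:2503.15226 (2025)
4. Cerrone, C., Cerulli, R., Raiconi, A.: Relations, models and a memetic approach for three degree-dependent spanning tree problems. Eur. J. Oper. Res. **232**, 442–453 (2014)
5. Cerulli, R., Gentili, M., Iossa, A.: Bounded-degree spanning tree problems: models and new algorithms. Comput. Optim. Appl. **42**, 353–370 (2009)
6. Cygan, M., Nederlof, J., Pilipczuk, M., Pilipczuk, M., van Rooij, J.M.M., Wojtaszczyk, J.O.: Solving connectivity problems parameterized by treewidth in single exponential time. In: Proceedings of FOCS (2011). arXiv:1103.0534
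7. Develin, M., Santos, F., Sturmfels, B.: On the rank of a tropical matrix. In: Combinatorial and Computational Geometry, MSRI Publications 52, pp. 213–242 (2005)
8. Fomin, F.V., Lokshtanov, D., Panolan, F., Saurabh, S.: Efficient computation of representative families with applications in parameterized and exact algorithms. J. ACM **63**(4) (2016)
9. Frankl, P.: An extremal problem for two families of sets. Eur. J. Combin. **3**, 125–127 (1982)
10. Gargano, L., Hell, P., Stacho, L., Vaccaro, U.: Spanning trees with bounded number of branch vertices. In: Lecture Notes in Computer Science 2380, pp. 355–365. Springer, Berlin (2002)
11. Grohe, M.: Quasi-4-connected components. In: Proceedings of ICALP (2016)
12. Gutwenger, C., Mutzel, P.: A linear time implementation of SPQR-trees. In: Lecture Notes in Computer Science 1984, pp. 77–90. Springer, Berlin (2001)
13. Hopcroft, J.E., Tarjan, R.E.: Dividing a graph into triconnected components. SIAM J. Comput. **2**, 135–158 (1973)
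14. Landete, M., Marín, A., Sainz-Pardo, J.L.: Decomposition methods based on articulation vertices for degree-dependent spanning tree problems. Comput. Optim. Appl. (2017). doi:10.1007/s10589-017-9924-7
15. Marín, A.: Exact and heuristic solutions for the minimum number of branch vertices spanning tree problem. Eur. J. Oper. Res. **245**, 680–689 (2015)
16. McMahan, H.B., Gordon, G.J., Blum, A.: Planning in the presence of cost functions controlled by an adversary. In: Proceedings of ICML, pp. 536–543 (2003)
17. Melo, R.A., Samer, P., Urrutia, S.A.: An effective decomposition approach and heuristics to generate spanning trees with a small number of branch vertices. Comput. Optim. Appl. **65**, 821–844 (2016)
18. Moreno, J., Frota, Y., Martins, S.: An exact and heuristic approach for the d-minimum branch vertices problem. Comput. Optim. Appl. (2018). doi:10.1007/s10589-018-0027-x
19. Silvestri, S., Laporte, G., Cerulli, R.: A branch-and-cut algorithm for the Minimum Branch Vertices spanning tree problem. Comput. Oper. Res. **81**, 322–332 (2017)
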